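# An Approximation Scheme for Restless Markov Bandits with Any Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning and learning in a bandit whose $K$ arms are independent Markov chains on $S$ states. All the chains move at every step, and only the selected one is observed. Guha, Munagala and Shi approximated the optimal average reward within a factor $2+\epsilon$ for two-state arms, and left open both the case of more states and the hardness of approximation. We show that for every fixed $S$, a policy earning a $1-\epsilon$ fraction of the optimum can be computed in time quasi-polynomial in $K$. Hence no constant factor is NP-hard to achieve, unless NP has quasi-polynomial algorithms. The chains may be distinct, periodic, non-reversible and arbitrarily slow, and the rewards may be any non-negative numbers. For unknown chains and bounded rewards, the same running time per step gives regret $\epsilon T+\mathrm{poly}(K/\epsilon)\sqrt T$ against the optimal policy, with no dependence on mixing times. When $S$ is part of the input, the finite-horizon problem is NP-hard to approximate. The algorithms rest on a bound, depending only on $S$, on how often a chain revisits its starting state before it meets an independent copy of itself. We do not determine whether polynomial time suffices for every fixed $S$.

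## I. Introduction

Take $K\ge2$ arms, each a Markov chain on $S$ states with a reward attached to every state. The chains move independently of one another and of the player. At each step the player selects one arm, sees its state, and collects that state's reward. An observation helps to predict later states, so the best policy can earn far more than the best single arm. We ask how much computation is needed to approach the best policy, first when the chains are known and then when they must be learnt.

This is the restless Markov bandit of Ortner *et al.* [1], a special case of Whittle's model [2]. Its two-state version is the Feedback MAB problem [3], for which Guha, Munagala and Shi [4] gave a $(2+\epsilon)$-approximation. They asked what can be achieved with more than two states per arm, where the monotonicity used in their analysis fails, and whether matching hardness results hold. Our goal is to show that every fixed number of states admits an approximation scheme.

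### A. Obstacles to Rounding

Dynamic programming must record when each arm was last seen and in which state. This takes time exponential in $K$. A natural remedy is to round the transition probabilities and the delays, and to record only how many arms belong to each class.

For this to help, the number of classes should be polylogarithmic, so the relative rounding error must be about $1/\mathrm{polylog}(K)$. Over the polynomially many steps that matter, errors of this size can make the true and rounded path laws nearly singular. A mixing assumption would limit the damage, but we make none. Moreover, a policy may collect most of its reward on rare events, so a small average error per arm is not enough.

### B. Rounding Errors That Heal

We run the policy on simulated arms that are coupled to the real ones. A rounding error may separate a simulated arm from its real counterpart, after which the two move independently until they meet. We prove that errors which take long to heal also have few opportunities to occur. Only $O(\log K)$ effective opportunities remain unhealed at any time, even on all but a polynomially small set of paths. Polylogarithmic precision therefore suffices.

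### C. Prior Works on Restless Markov Bandits

General restless bandits, with controlled arms and unbounded state spaces, are PSPACE-hard [5]. For our model, the best published worst-case guarantee known to us is the two-state result of [4]. The myopic policy is optimal for identical, positively correlated two-state arms [6], while index policies are suboptimal in general [1]. See [7] for a recent survey. Kleinberg and Immorlica [8] gave an approximation scheme for recharging bandits, in which an arm's mean reward depends on its delay alone.

For unknown chains, [1] obtains $\tilde O(\sqrt T)$ regret, with a constant and a planning problem that can be exponential in $K$. Later algorithms assume access to a planner [9], [10], or compete with the myopic policy [11].

We use the description of the problem by delays and last observed states [1], [12], [13]. We also use forced selections to keep the delays bounded, as Karthik, Reddy and Tan [14] do for best arm identification. Our coupling is Doeblin's (see [15]). The stability of stationary laws under relative perturbations is known [16], and a related phenomenon for branching programs of bounded width appears in [17]. Our grouping of delays resembles the exponential histograms of [18].

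### D. Contributions

- In Section IV we prove a coalescence bound that holds uniformly over all chains on $S$ states. It implies that the entries of $P^d$ are stable under relative changes of both $P$ and $d$.
- In Section V we reduce the average-reward problem to a horizon of $O(K^2/\epsilon)$ steps with polynomially bounded rewards.
- In Section VI we give a quasi-polynomial approximation scheme for the finite-horizon problem.
- In Section VII we obtain the scheme for the average reward (Theorem 1) and the learning guarantee (Theorem 2). We also show that the finite-horizon scheme needs a bound on $S$.

### E. Paper Organisation

Sections II and III define the problem. Sections IV–VI develop the tools, Section VII states the main results, and Section VIII concludes. Proofs not given in the text are in Appendices A–I.

## II. Notations and Preliminaries

Fix $S\ge2$, and put
$$\kappa=(2S)^S,\qquad L=S!.$$
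The letter $C$, and the constants in $O(\cdot)$, depend only on $S$. Inequalities between matrices are entrywise.

Arm $a$ is a chain $(X^a_t)$ on $\{1,\dots,S\}$, with transition matrix $P_a$ and reward vector $r_a\ge0$. The arms are independent. Unless stated otherwise, $P_a$ is irreducible and the chain starts from its stationary law $\mu_a$.

### A. Policy and Problem Definition

At time $t=1,2,\dots$, a policy selects an arm $A_t$ using its past observations and private randomness. It observes $X^{A_t}_t$ and earns $r_{A_t}(X^{A_t}_t)$. Let $\mathrm{OPT}_T$ be the largest expected total reward over $T$ steps, and let
$$\rho^\star=\sup_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=1}^T r_{A_t}(X_t^{A_t}).$$

Running time counts arithmetic operations, comparisons, and draws from explicit finite distributions. On rational inputs, the numbers used by our planners have polynomial bit length. We write
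$$\mathcal T(N,\epsilon)=\exp\!\Big(C\big(\epsilon^{-1}\log^3N\big)^{2S^2}\Big).$$

## III. Delays and a Finite-Horizon Problem

Suppose arm $a$ was last seen in state $i$ at time $s$. Its *delay* at time $t$ is $t-s$. Given all the observations, its state at time $t$ has law $P_a^{t-s}(i,\cdot)$.

An *initial record* $z=(i_a,s_a)_{a\le K}$, with $s_a\le0$, says that arm $a$ was last seen in state $i_a$ at time $s_a$. Let $W_H(z)$ be the optimal expected reward over times $1,\dots,H$, given $z$. This definition does not require irreducibility.

**Remark 1.** On selecting an arm, a policy can sample the path since the previous selection from its conditional law given the two endpoints. We may therefore treat the policy as seeing that path.

From a $P$-path $X$, the policy can build a $P$-path $Y$ with any starting state. It lets $Y$ move independently until $Y$ and $X$ coincide, and lets $Y$ follow $X$ afterwards. We say that $Y$ *sticks to* $X$. The same joint law results from drawing $Y$ first and letting $X$ stick to $Y$.

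## IV. Coalescence of Two Copies of an Arm

**Lemma 1.** *Let $P$ be any stochastic matrix on $S$ states. Let $X$ and $Y$ be independent $P$-chains started at $i$, and let $\tau=\min\{t\ge1:X_t=Y_t\}$. Then*
$$\mathbb E\sum_{0\le t<\tau}\mathbf 1\{Y_t=i\}\le 2^{S-1}S!.$$

*Proof:* See Appendix A. ∎

For a path $Y$ and times $s<t$, let $m_{s,t}$ be the probability, given $Y$, that an independent $P$-chain started from $Y_s$ at time $s$ differs from $Y$ at all of the times $s+1,\dots,t$. Put
$$M_t=\sum_{s=0}^{t-1}m_{s,t}.$$
Thus $M_t$ measures how many past errors would still be visible at time $t$. Let $Z$ be an independent $P$-chain with $Z_u=Y_u$, and let $u<v\le t$. Splitting according to the last time at which $Z$ and $Y$ agree gives
$$\mathbb P\big(Z_w\ne Y_w\text{ for all }w\in[v,t]\ \big|\ Y\big)\le\sum_{s=u}^{v-1}m_{s,t}.\tag{1}$$

For an integer $N\ge2$, call $P$ *$N$-positive* if all its entries are at least $1/N$. Set
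$$\Lambda=(2\kappa+1)\lceil7\log_2N\rceil,\qquad C_1=34\,S^{2L}.$$

**Lemma 2.** *Let $Y$ be a $P$-chain.*

*(a) If $P$ is irreducible with stationary law $\mu$, then for every $j$,*
$$\sum_{k\ge1}\mathbb E_\mu\big[m_{0,k}\mathbf 1\{Y_k=j\}\big]\le\kappa\,\mu(j).$$

*(b) If $P$ is $N$-positive and $1\le t\le N$, then for all $i,j$,*
$$\mathbb P_i(M_t>\Lambda)\le N^{-6},\qquad \mathbb E_i\big[M_t\mathbf 1\{Y_t=j\}\big]\le2\Lambda P^t(i,j).$$

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $P,\hat P$ be $N$-positive, let $0<\theta\le1/(C_1\Lambda)$, and let $1\le d'\le d\le N$. For all $i,j$:*

*(a) If $|\hat P-P|\le\theta\min(P,\hat P)$, then $\big|\log\big(\hat P^d(i,j)/P^d(i,j)\big)\big|\le4\Lambda\theta$.*

*(b) If $d-d'\le\theta d'$ and $d\equiv d'\pmod L$, then $\big|\log\big(P^d(i,j)/P^{d'}(i,j)\big)\big|\le C_1\Lambda\theta$.*

*Proof:* See Appendix C. ∎

The congruence in (b) accounts for nearly periodic chains.

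## V. Reduction to Short Blocks

### A. Forced Sweeps

A *sweep* selects arms $1,\dots,K$ in turn. For stationary arms, define
$$U_H=\mathbb E\,W_H\big((X^a_0,0)_a\big),\qquad V_H=\mathbb E\,W_H\big((X^a_{a-K},a-K)_a\big).$$
The first is the value when all the initial states are revealed. The second is the value just after a sweep.

**Lemma 4.** *We have $\mathrm{OPT}_T\le\lceil T/H\rceil U_H$, and hence $H\rho^\star\le U_H$. Moreover,*
$$U_H-V_H\le\kappa K\sum_a\mu_a\cdot r_a.$$

*Proof:* See Appendix D. ∎

### B. Rare States with Large Rewards

A multiplicative guarantee must account for states of tiny probability and huge reward. The next lemma makes such states more frequent and less valuable.

**Lemma 5.** *Suppose $\max_a\mu_a\cdot r_a=1$. Let $B\ge1$ and $\zeta=(KB)^{-2}$. In $O(K)$ operations, one can construct a stationary bandit with positive matrices $\tilde P_a$ and rewards $0\le\tilde r_a\le S/\zeta^2$ that has the following property. For every policy and every $t\le B$, the expected rewards at time $t$ in the two bandits differ by at most $1/B$.*

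*Proof:* We perturb the time reversal of each arm. See Appendix E. ∎

## VI. The Finite-Horizon Scheme

In this section the rewards lie in $[0,1]$, the matrices are arbitrary, and the initial record satisfies $-H\le s_a\le0$. Given $\epsilon,\delta\in(0,1]$, set
$$N=\Big\lceil\frac{8SKH^2}{\epsilon\delta}\Big\rceil,\qquad\theta=\frac{\epsilon}{192\,C_1\Lambda^2}.$$

### A. Transferring Policies Between Nearby Bandits

A *timed arm* consists of an $N$-positive matrix $P$ and, for each $s<t$, a law $\nu_{s,t}$ on $\{1,\dots,t-s\}$. We require $P^d\le3P^{d'}$ for all $d,d'$ in the support of $\nu_{s,t}$. If the arm was last seen in state $i$ at time $s$ and is selected at time $t$, it shows a state drawn from
$$G_{s,t}(i,\cdot)=\sum_d\nu_{s,t}(d)\,P^d(i,\cdot).$$
An ordinary arm is the case in which $\nu_{s,t}$ is concentrated on $t-s$.

**Lemma 6.** *Let $\mathcal B$ and $\mathcal B'$ be bandits of timed arms with the same rewards and initial record. Suppose corresponding kernels satisfy $|G'-G|\le\gamma G$, where $0<\gamma\le1$. A policy of value $J$ in $\mathcal B$ can be converted into a policy for $\mathcal B'$ of value at least*
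$$(1-6\gamma\Lambda)J-6\gamma N^{-2}-\gamma^2N^3.$$
*The new policy runs one copy of the old one and uses $\mathrm{poly}(N)$ further operations.*

*Proof:* See Appendix F. ∎

### B. The Rounded Bandit

*Matrices and rewards.* Replace each entry $P_a(i,j)$ by $(1-S/N)P_a(i,j)+1/N$. Round each reward below $1/N$ to zero, and round every other reward down to a power of $1+\theta$. Call the result $\mathcal B_0$.

*Types.* Two arms of $\mathcal B_0$ have the same *type* if their rewards agree and the integers $\lfloor\log_{1+\theta}P_a(i,j)\rfloor$ agree for all $i,j$. Choose one representative of each type, and let $\hat P_a$ be the matrix of the representative of arm $a$.

*Delays.* A *cell* is a set of times of the form
$$\{b+Lk:\ n2^\ell\le k<(n+1)2^\ell\},\qquad 0\le b<L,\quad \ell\ge0,\quad n\in\mathbb Z.$$
Any two cells are nested or disjoint. A cell $I$ is *admissible at time $t$* if
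$$\max I<t\quad\text{and}\quad\max I-\min I\le\theta\,(t-\max I).$$
For $s<t$, let $I_t(s)$ be the largest admissible cell containing $s$, and put $\hat d(s,t)=t-\max I_t(s)$. Then
$$\hat d\le t-s\le(1+\theta)\hat d,\qquad \hat d\equiv t-s\pmod L.\tag{2}$$

The *rounded bandit* $\hat{\mathcal B}$ has the rewards of $\mathcal B_0$ and the kernels $G^a_{s,t}=\hat P_a^{\,\hat d(s,t)}$. The *class* of an arm at time $t$ consists of its type, its last observed state, and the cell $I_t(s)$ of its last observation time $s$.

### C. The Policy and Its Performance

---

**Policy ROUND-AND-COUPLE**

1. Solve $\hat{\mathcal B}$ by backward induction on the vector that counts the arms in each class.
2. Let $n=N^5$, and join $\mathcal B_0$ to $\hat{\mathcal B}$ in $2n$ steps. First use the kernels $((1-u)P_a+u\hat P_a)^{t-s}$. Then use $(1-u)\hat P_a^{\,t-s}+u\hat P_a^{\,\hat d(s,t)}$. In each stage, $u=0,1/n,\dots,1$.
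3. Transfer the optimal policy of $\hat{\mathcal B}$ back to $\mathcal B_0$ by applying Lemma 6 at each step. Run the resulting policy on the given arms.

---

**Proposition 1.** *ROUND-AND-COUPLE can be computed and run in time $\mathcal T(N,\epsilon)$. Step 1 yields a number $w(z)$, which depends on $z$ only through its count vector, such that the policy's value is at least $w(z)$ and*
$$w(z)\ge(1-\epsilon)W_H(z)-\delta.$$

*Proof:* See Appendix G. ∎

All the intermediate kernels are positive, so the policy is defined on every sequence of observations.

## VII. The Main Results

### A. Planning

**Theorem 1.** *Fix $S$. Given $K$ irreducible arms on $S$ states, with arbitrary non-negative rewards, and $\epsilon\in(0,1)$, one can deterministically compute in time $\mathcal T(K/\epsilon,\epsilon)$:*

- *a number in $[(1-\epsilon)\rho^\star,\rho^\star]$;*
- *a randomised policy whose average reward is at least that number, and which takes time at most $\mathcal T(K/\epsilon,\epsilon)$ per step.*

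*In particular, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, there are no fixed $S$ and $c>1$ for which approximating $\rho^\star$ within a factor $c$ is NP-hard.*

*Proof:* The case of zero rewards is trivial. Otherwise, scale the rewards so that $\max_a\mu_a\cdot r_a=1$. Then $\rho^\star\ge1$. Put
$$H=\lceil2(\kappa K^2+K+3)/\epsilon\rceil,\qquad B=H+K.$$
Form the bandit of Lemma 5, and mark its quantities with a tilde. Lemmas 4 and 5 give
$$\tilde V_H\ge V_H-1\ge H\rho^\star-\kappa K^2-1.$$

The policy works in blocks of $B$ steps and keeps no memory between blocks. Each block begins with a sweep. The policy then runs ROUND-AND-COUPLE for the matrices $\tilde P_a$ and rewards $\zeta^2\tilde r_a/S$, with parameters $\epsilon/2$ and $\delta=\zeta^2/S$.

After the scaling is undone, Proposition 1 certifies a value $w(z)\ge(1-\epsilon/2)\tilde W_H(z)-1$ for each outcome $z$ of the sweep. Let $w=\tilde{\mathbb E}\,w(z)-1$. By Lemma 5 and stationarity, each block earns at least $w$ in expectation on the original arms. Since $\rho^\star\ge1$,
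$$w\ge\big[(1-\epsilon/2)H-\kappa K^2-3\big]\rho^\star\ge(1-\epsilon)B\rho^\star.$$

We output $w/B$. To compute it, we obtain the law of the count vector after a sweep by adding the independent arms one at a time. Finally, $N$ is polynomial in $K/\epsilon$, which gives the running time. ∎

### B. Learning

Now suppose that selecting arm $a$ in state $i$ yields a fresh random reward in $[0,1]$, whose law depends only on $(a,i)$ and has mean $r_a(i)$. The learner knows $K$ and $S$, but neither the matrices nor the means. Its *regret* is $\mathrm{OPT}_T$ minus its expected total reward.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a learner that takes time $\mathcal T(K/\epsilon,\epsilon)$ per step and, for all irreducible stationary arms and all $T$, has regret at most*
$$\epsilon T+CK^5\epsilon^{-5/2}\sqrt T.$$

*Proof:* The learner interleaves exploration blocks with planning on the estimated arms. See Appendix H. ∎

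### C. Unbounded State Spaces

**Proposition 2.** *There is an absolute constant $c>0$ such that, when $S$ is part of the input, it is NP-hard to compute $W_H(z)$ within an additive error $cH$. This holds with rewards in $\{0,\frac12,1\}$ and $H$ written in unary.*

*Proof:* See Appendix I. ∎

## VIII. Concluding Remarks and Discussion

1. For every fixed number of states, the optimal average reward can be approached in quasi-polynomial time. We have not obtained polynomial time, and the constants make the scheme impractical.

2. Lemma 4 also bounds the cost of limiting the delays. For $R>K$, some policy selects every arm at least once in every $R$ steps and earns at least $\big(1-(\kappa K^2+K)/R\big)\rho^\star$, whatever the chains.

3. Proposition 2 uses the initial record to synchronise clocks in different arms. It does not decide the stationary average-reward problem for unbounded $S$.

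4. Our couplings need the exact state of the selected arm. They do not cover noisy observations of the state.

## Appendix A: Proof of Lemma 1

Each partial sum $\sum_{t\le T}\mathbb P(Y_t=i,\ \tau>t)$ is continuous in $P$, so we may assume that $P$ is positive. Write $\kappa_S=2^{S-1}S!$. We use induction on $S$. For $S=1$, the count equals $1$.

Consider the following chain on pairs of states. From $(x,x)$ with $x\ne i$, both coordinates move to one common successor drawn from $P(x,\cdot)$. From every other pair, they move independently. This chain is irreducible, and each coordinate is a $P$-chain with respect to the joint filtration. Let $\lambda$ be its stationary law, viewed as a symmetric matrix. Both marginals of $\lambda$ equal the stationary law $\mu$ of $P$.

Start from $(i,i)$, and call the time until the first return to $(i,i)$ a *cycle*. The coordinates are independent until $\tau$, and then travel together to $i$. Hence the visits of $Y$ to $i$ in a cycle are exactly those before $\tau$. By the cycle formula for stationary laws, the expectation to be bounded equals $\mu(i)/\lambda(i,i)$.

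Write $P_x$ for row $x$ of $P$. Stationarity gives
$$\lambda=P^\top\lambda P+\sum_{x\ne i}\lambda(x,x)\big(\mathrm{diag}(P_x)-P_x^\top P_x\big).$$
Each bracket is a covariance matrix. Iterating, $\lambda-(P^\top)^t\lambda P^t$ is positive semidefinite for every $t$. Letting $t\to\infty$ shows that $\lambda-\mu^\top\mu$ is positive semidefinite. In particular,
$$\lambda(x,x)\ge\mu(x)^2\quad\text{for all }x.\tag{3}$$

Choose $j$ with $\mu(j)\ge1/S$. If $j=i$, then (3) gives $\mu(i)/\lambda(i,i)\le S\le\kappa_S$. Suppose that $j\ne i$, and define:

- $q$, the probability that a $P$-chain from $i$ hits $j$ before returning to $i$;
- $q'$, the same probability with $i$ and $j$ exchanged;
- $\bar q$, the probability that a cycle visits $(j,j)$.

Passages from $i$ to $j$ alternate with passages from $j$ to $i$, so their long-run rates agree: $\mu(i)q=\mu(j)q'$. The same identity holds for $(i,i)$ and $(j,j)$ in the pair chain. From $(j,j)$, the coordinates move together until they reach $i$. Therefore
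$$\lambda(i,i)\,\bar q=\lambda(j,j)\,q'\ge\mu(j)^2q'\ge\mu(i)\,q/S.\tag{4}$$

Let $\sigma$ be the first time at which either coordinate equals $j$. If $Y_\sigma=j$ within the first cycle, then the excursion of $Y$ from $i$ that contains $\sigma$ began before $\min(\tau,\sigma)$. The Markov property and symmetry give
$$\bar q\le2q\sum_{t\ge0}\mathbb P\big(Y_t=i,\ t<\min(\tau,\sigma)\big).$$
Delete $j$, and redirect to $i$ every transition into $j$. This gives a positive stochastic matrix on $S-1$ states, under which every path avoiding $j$ is at least as likely as under $P$. By induction, the last sum is at most $\kappa_{S-1}$. Now (4) yields $\mu(i)/\lambda(i,i)\le2S\kappa_{S-1}=\kappa_S$. ∎

## Appendix B: Proof of Lemma 2

*(a)* Let $\mathbb P_{ii}$ be the law of the two copies in Lemma 1. The sum in question equals
$$\sum_i\mu(i)\sum_{k\ge1}\mathbb P_{ii}(\tau>k,\ Y_k=j).$$
Every visit of $Y$ to $j$ before $\tau$ lies in an excursion from $i$ that began before $\tau$. Given the past at its start, an excursion visits $j$ on average $\mu(j)/\mu(i)$ times. By Lemma 1, the inner sum is at most $\kappa_S\mu(j)/\mu(i)$. The claim follows from $S\kappa_S\le\kappa$.

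*(b)* We apply the standard argument behind Khas'minskii's lemma backwards in time. First let $Y$ be stationary. Part (a) and the Markov property give, for $s\le t$,
$$\mathbb E[M_s\mid Y_s,\dots,Y_t]=\mathbb E[M_s\mid Y_s]\le\kappa.$$
Fix $x\ge0$. On the event $\{M_t>x\}$, let $\sigma$ be the largest $s$ with $\sum_{u=s}^{t-1}m_{u,t}>x$. The event $\{\sigma=s\}$ is determined by $Y_s,\dots,Y_t$. On this event $M_t\le x+1+M_s$, because $m_{s,t}\le1$ and $m_{u,t}\le m_{u,s}$ for $u<s$. Markov's inequality gives
$$\mathbb P_\mu(M_t>x+1+2\kappa)\le\tfrac12\,\mathbb P_\mu(M_t>x).$$
Iterating, $\mathbb P_\mu(M_t>\Lambda)\le N^{-7}$. Since $\mu(i)\ge1/N$, the first claim follows. For the second, use $M_t\le N$ and $P^t(i,j)\ge1/N$:
$$\mathbb E_i[M_t\mathbf 1\{Y_t=j\}]\le\Lambda P^t(i,j)+N^{-5}\le2\Lambda P^t(i,j).\qquad∎$$

## Appendix C: Proof of Lemma 3

Fix $j$. For an $N$-positive matrix $Q$ and $k\ge1$, put
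$$\Delta_k(x)=\sum_{y,y'}Q(x,y)\,Q(x,y')\,\big|Q^{k-1}(y,j)-Q^{k-1}(y',j)\big|.$$
Couple two $Q$-chains from $y$ and $y'$ as in Remark 1. The absolute difference is at most the probability that they have not met and one of them ends at $j$. Hence $\Delta_k(x)\le2\,\mathbb E_x[m_{0,k}\mathbf 1\{Y_k=j\}]$, computed for $Q$. By Lemma 2(b), for $n\le N$,
$$\sum_{s=0}^{n-1}\mathbb E_i\,\Delta_{n-s}(Y_s)\le4\Lambda\,Q^n(i,j).\tag{5}$$

### A. Changing the Matrix

Let $E=\hat P-P$ and $Q=P+uE$, where $u\in[0,1]$. The rows of $E$ sum to zero, and $|E|\le\theta Q$. Thus $|(EQ^{k-1})(x,j)|\le\theta\Delta_k(x)$. Since
$$\frac{\mathrm d}{\mathrm du}Q^d=\sum_{s=0}^{d-1}Q^sEQ^{d-1-s},$$
inequality (5) bounds the derivative of $\log Q^d(i,j)$ by $4\Lambda\theta$ in absolute value. Integrating over $u$ proves (a).

### B. Changing the Delay

Let $Q=P^L$ and $c=S^{-L}$. Map each state to a most likely successor under $P$, and let $\mathcal C$ be the set of periodic points of this map. The $L$th iterate of the map fixes $\mathcal C$ pointwise and sends every state into $\mathcal C$. Therefore
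$$Q(x,x)\ge c\ \text{ for }x\in\mathcal C,\qquad Q(x,\mathcal C)\ge c\ \text{ for all }x.$$
Put $D_k(x)=Q^{k-1}(x,j)-Q^k(x,j)$. For $x\in\mathcal C$, the terms with $y=x$ in $\Delta_k(x)$ show that $|D_k(x)|\le\Delta_k(x)/c$.

Let $C_1\Lambda\le n\le N$, and set $\ell=\lfloor c(n-1)/2\rfloor\ge cn/4$. By Chernoff's bound, a $Q$-chain $Y$ visits $\mathcal C$ at least $\ell$ times by time $n-1$, except with probability $e^{-c(n-1)/8}\le N^{-2}$.

The sequence $D_{n-s}(Y_s)$, $0\le s\le n-1$, is a martingale bounded by $1$ in absolute value. Stop it at each of the first $\ell$ visits to $\mathcal C$, capped at time $n-1$, and average the $\ell$ resulting identities. With (5), this gives
$$|D_n(i)|\le\frac{4\Lambda Q^n(i,j)}{c\ell}+N^{-2}\le\frac{C_1\Lambda}{2n}\,Q^n(i,j).$$
Here we used $N^{-2}\le Q^n(i,j)/n$. It follows that
$$\big|\log\big(Q^{n-1}(i,j)/Q^n(i,j)\big)\big|\le C_1\Lambda/n.\tag{6}$$

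Write $d=Lk+b$ and $d'=Lk'+b$ with $0\le b<L$, and assume $k>k'$. Then $1\le k-k'\le\theta(k'+1)$, so $k'+1\ge C_1\Lambda$. Summing (6) over $k'<n\le k$ shows that the entries of $Q^k$ and $Q^{k'}$ agree within a factor $e^{C_1\Lambda\theta}$. Multiplication by $P^b$ preserves this bound. ∎

## Appendix D: Proof of Lemma 4

Split time into blocks of length $H$. Condition on the whole past, including the states of all arms just before a block. The expected reward in the block is then at most $W_H$ evaluated at those states. Stationarity gives the first claim.

For the second, let $s_a=a-K$. Start a simulated chain $Y^a$ from $X^a_{s_a}$ at time $s_a$. Run it independently of $X^a$ up to time $0$, and let it stick to $X^a$ from time $0$ onwards. The chains $Y^a$ are independent and stationary.

After the sweep, a policy knows every $Y^a_0$. By Remark 1, it can produce $Y^a_t$ whenever it selects arm $a$ at time $t$. It can therefore run on the simulated arms the policy that attains $U_H$. Consequently,
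$$U_H-V_H\le\sum_a\sum_{t=1}^H\mathbb E\big[r_a(Y^a_t)\mathbf 1\{X^a_t\ne Y^a_t\}\big].$$
By (1), $\mathbb P(X^a_t\ne Y^a_t\mid Y^a)\le\sum_{s=s_a}^{-1}m_{s,t}$. For each of these fewer than $K$ values of $s$, Lemma 2(a) gives $\sum_t\mathbb E[r_a(Y^a_t)\,m_{s,t}]\le\kappa\,\mu_a\cdot r_a$. ∎

## Appendix E: Proof of Lemma 5

Drop the index $a$ for the construction. Let $P^*$ be the time reversal of $P$, and define
$$\omega(j)=(1-\zeta)\mu(j)+\zeta/S,\qquad Q(i,j)=(1-\zeta)P^*(i,j)+\zeta\,\omega(j).$$
The stationary law of $Q$ is $\tilde\mu=\zeta\sum_{k\ge0}(1-\zeta)^k\,\omega(P^*)^k$. Thus $\tilde\mu\ge\zeta^2/S$, and $\tilde\mu$ is within $\zeta$ of $\mu$ in total variation. Let $\tilde P$ be the time reversal of $Q$, and put
$$\tilde r(j)=\mu(j)\,r(j)/\tilde\mu(j)\le S/\zeta^2.$$

The expected reward of a policy at time $t$ is
$$\sum_{a,j}\mu_a(j)\,r_a(j)\ \mathbb P(A_t=a\mid X^a_t=j).$$
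The weights $\mu_a(j)r_a(j)$ are the same in both bandits, and their sum is at most $K$. Given $X^a_t=j$, generate all the arms backwards from time $t$. The laws of the states at time $t$ in the two bandits differ by at most $K\zeta$ in total variation. Each backward step adds at most $K\zeta$. Since $A_t$ depends only on earlier states and private randomness, the conditional probabilities differ by at most $KB\zeta$. The expected rewards therefore differ by at most $K^2B\zeta=1/B$. ∎

## Appendix F: Proof of Lemma 6

### A. The Simulation

The real arms are those of $\mathcal B'$. We run the given policy on simulated arms, which start from the same record, and we select whichever arm it selects.

Consider one selection, and let $P,\nu,G$ describe the arm in $\mathcal B$. Write
$$G'=(1-\gamma)G+\gamma F.$$
Then $F$ is stochastic and $F\le2G$. The real transition can thus be generated in the following way. With probability $\gamma$ there is a *fault*, and the new state is drawn from $F$. Otherwise a length $D\sim\nu$ is drawn, and the arm follows a $P$-path of that length.

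Having seen the new real state, we sample the fault indicator, and in the absence of a fault also $D$ and the path, from their conditional law. We then extend the simulated path by one segment:

- if there is no fault, the segment has length $D$ and sticks to the real path;
- if there is a fault, the segment is an independent $P$-path with a fresh length $D\sim\nu$.

The endpoint of the segment is reported to the given policy. All of this takes $\mathrm{poly}(N)$ operations.

Given the whole past and the current fault indicator, the segment is a $P$-path from the current simulated state, with length distributed as $\nu$. This has two consequences.

First, the policy faces exactly $\mathcal B$. The segments of arm $a$ concatenate to a Markov chain $Y^a$, of which at most $2H\le N$ steps are used.

Second, the same joint law arises if we generate the whole simulated run first, then independent fault indicators, and finally the real states. In this order, by Remark 1, the real path sticks to the simulated one in segments without a fault. At a fault, it jumps according to $F$.

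### B. The Probability of Disagreement

Condition on the simulated run, and fix an arm. Let $0=v_0<v_1<\cdots$ be the times, along its simulated chain $Y$, at which the segments end. Consider the selection that ends at time $v$.

Without faults, the real and simulated states agree. Two or more faults have probability at most $(\gamma H)^2$. Suppose that the only fault so far is in segment $k$. The real state at the end of that segment has law
$$F(Y_{v_{k-1}},\cdot)\le6\,P^{\,v_k-v_{k-1}}(Y_{v_{k-1}},\cdot).$$
To disagree at time $v$, the real path must then avoid $Y$ throughout $[v_k,v]$. By (1), this has probability at most $6\sum_{s=v_{k-1}}^{v_k-1}m_{s,v}$. Summing over $k$, the conditional probability of disagreement is at most
$$6\gamma M_v+(\gamma H)^2.$$

By Lemma 2(b), $M_v\le\Lambda$ for all arms and all $v\le N$, except with probability $KN^{-5}$. We always have $M_v\le N$. A disagreement loses at most the simulated reward of that selection. The expected loss is therefore at most
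$$6\gamma\Lambda J+6\gamma NH\cdot KN^{-5}+\gamma^2H^3.$$
Since $H,K\le N$, this proves the lemma. ∎

## Appendix G: Proof of Proposition 1

### A. Running Time

A cell that is admissible at time $t$ remains so at time $t+1$. Since cells are nested or disjoint, $I_t(s)$ determines $I_{t+1}(s)$. In $\hat{\mathcal B}$, the class of the selected arm therefore determines the law of its reward and of its next class. The other classes change deterministically. Hence backward induction on count vectors solves $\hat{\mathcal B}$ exactly.

Let $I$ be a maximal admissible cell with $2^\ell$ elements. The next larger cell containing it is not admissible, so $I$ lies within the last $L2^{\ell+1}(1+1/\theta)$ times before $t$. There are thus $O(1/\theta)$ such cells for each $\ell$, and $O(\theta^{-1}\log N)$ relevant cells in total.

There are $O\big((\theta^{-1}\log N)^{S^2+S}\big)$ types. Since $\theta^{-1}=O(\epsilon^{-1}\log^2N)$, the number of classes at any time is
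$$O\big((\epsilon^{-1}\log^3N)^{S^2+S+1}\big).$$
Each count lies in $\{0,\dots,K\}$, and $S^2+S+2\le2S^2$. So Step 1 takes time $\mathcal T(N,\epsilon)$. The $2n$ simulations add $\mathrm{poly}(N)$ operations.

### B. Value

Put $\eta=4C_1\Lambda\theta\le1$ and $\gamma=\eta/n$. By Lemma 3(b) and (2), all the intermediate bandits consist of timed arms.

In the first stage, Lemma 3(a) with $\theta/n$ in place of $\theta$ shows that consecutive kernels agree within a factor $e^{4\Lambda\theta/n}$. In the second, Lemma 3(b) bounds their relative difference by $(e^{C_1\Lambda\theta}-1)/n$. Thus Lemma 6 applies with this $\gamma$ at every step, in both directions.

Transferring a policy of value $J$ between $\mathcal B_0$ and $\hat{\mathcal B}$, in either direction, therefore gives a value of at least
$$(1-12\eta\Lambda)J-12\eta N^{-2}-2\eta^2N^3/n\ \ge\ (1-\epsilon/4)J-\delta/8.\tag{7}$$

Making the matrices $N$-positive changes the joint path law by at most $2HKS/N$ in total variation. It thus changes the value of any policy by at most $\delta/4$. Rounding the rewards never increases a value, and it reduces a value $J$ by at most $\theta J+H/N\le\theta J+\delta/8$.

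Let $\hat W$ be the optimal value in $\hat{\mathcal B}$. Applying (7) to an optimal policy of $\mathcal B_0$ gives
$$\hat W\ge(1-\epsilon/4)(1-\theta)\,W_H(z)-\delta/2.$$
Applying (7) in the other direction shows that our policy earns at least
$$w(z):=(1-\epsilon/4)\hat W-3\delta/8$$
on the given arms. Together, these give $w(z)\ge(1-\epsilon)W_H(z)-\delta$. ∎

## Appendix H: Proof of Theorem 2

### A. The Learner

Put $\alpha=\epsilon/4$, $H=\lceil(\kappa K^2+K+2)/\alpha\rceil$ and $B=K+H+1$. Divide time into blocks of length $B$. Call $(a,i)$ *active* in a block if arm $a$ is in state $i$ at one of the block's first $B-1$ steps.

Independently for each block, with probability $\alpha$, the learner picks a uniformly random arm $a$ and selects it throughout the block. For each active $(a,i)$ it stores one sample, namely the reward and the successor at the first visit to $i$.

In every other block it performs a sweep. It then runs ROUND-AND-COUPLE for $H$ steps on the empirical matrices and means, with parameters $\alpha$ and $\delta=1$. Estimates without samples, and the last action of the block, are arbitrary.

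### B. Estimation Error

By the strong Markov property, the samples stored for $(a,i)$ form an initial part of an i.i.d. sequence. Let $e_{a,i}(k)$ be the total variation error of the estimated row plus the error of the estimated mean, after $k$ samples. The usual variance bound gives $\mathbb E\,e_{a,i}(k)\le2\sqrt{S/(k+1)}$ for $k\ge0$.

Let $\mathcal E_b$ be the sum of the errors at the start of block $b$, taken over the pairs that are active in that block. Let $n=\lfloor T/B\rfloor$. The exploration decision is independent of the arms' paths and of the earlier samples. So each active pair receives a new sample with probability $\alpha/K$, and
$$\sum_{b=1}^n\mathbb E\,\mathcal E_b\le\frac K\alpha\sum_{a,i}\sum_{k=0}^{n-1}\mathbb E\,e_{a,i}(k)\le\frac{4K^2S^{3/2}\sqrt n}{\alpha}.\tag{8}$$

### C. Regret

Condition on the past and on the states at the first step of block $b$. Couple the true and estimated chains step by step from those states. They separate during the first $B-1$ steps with probability at most $B\,\mathbb E\mathcal E_b$, where the expectation is conditional. The errors in the mean rewards contribute at most $H\,\mathbb E\mathcal E_b$. Hence the value of any policy over the $H$ steps after the sweep differs between the two models by at most $B^2\,\mathbb E\mathcal E_b$.

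Apply this to the learner's policy and to the true optimal policy, and remove the conditioning. Proposition 1 and Lemma 4 show that block $b$ earns, in expectation, at least
$$U_H-\kappa K^2-(\alpha H+1)-2B^2\,\mathbb E\mathcal E_b-\alpha H.$$
The last term accounts for exploration. Lemma 4 and $U_H\le H$ also give $\mathrm{OPT}_T\le nU_H+n(K+1)+2B$. By (8) and the choice of $H$, the regret is at most
$$3\alpha T+2B+8B^{3/2}K^2S^{3/2}\alpha^{-1}\sqrt T.$$
Since $B=O(K^2/\epsilon)$, the theorem follows. ∎

## Appendix I: Proof of Proposition 2

### A. The Source Problem

Feige [19] showed that the following is NP-hard for some constant fraction. Given a 3CNF formula in which every variable occurs five times, distinguish the case that it is satisfiable from the case that every assignment violates that fraction of the clauses.

Replace each variable by five copies, one per occurrence, joined by a cycle of implications. Inconsistent copies violate an implication, and making them consistent affects at most five original clauses. A constant gap $\beta\in(0,1)$ therefore remains. After negating variables where necessary, each of the $n$ variables occurs twice positively and once negatively. The number $m$ of clauses satisfies $n\le m$.

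### B. The Bandit

Let $q=\beta/12$ and $H=5n+m$. Give each variable five consecutive time slots
$$o_1,\ o_2,\ p_1,\ o_3,\ p_2.$$
The *occurrence slots* $o_1,o_3$ stand for its positive occurrences, and $o_2$ for its negative one. The slots $p_1,p_2$ are *payoff slots* owned by the variable. Each clause owns one of the last $m$ slots, which are also payoff slots.

There is one arm for each variable, one for each clause, and one safe arm. The rewards are as follows, with all other rewards zero.

- In an occurrence slot, the arms of the corresponding variable and clause pay $1$.
- In a payoff slot, the safe arm pays $1/2$, and the owner pays an independent Bernoulli($q$) bit.

Each bit is held in its owner's state from its creation through its payoff slot. The bit of $p_1$ is created at $o_1$, the bit of $p_2$ at $o_2$, and the clause bits at time $1$. Each arm holds a clock and at most two bits, so $4(H+1)$ states suffice. The initial record sets all clocks to zero.

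Let $f=2n+m\le3m$ be the number of bits, and put $b=3n+f/2$. A bit is *seen* if it is observed before its payoff slot.

### C. Satisfiable Formulas

Fix a satisfying assignment. In each occurrence slot, select the clause's arm if the literal is true, and the variable's arm otherwise. Then every bit is seen. In each payoff slot, select the owner if its bit is $1$, and the safe arm otherwise. The value is $b+qf/2$.

### D. Formulas Far from Satisfiable

Consider any policy. Call a selection *regular* if it takes a paying arm in an occurrence slot or the safe arm in a payoff slot. Call it *lucky* if it takes the owner of a payoff slot whose bit has been seen to be $1$. Call every other selection *wasteful*. Let $\ell$, $w$ and $s$ count the lucky selections, the wasteful selections and the seen bits.

An unseen bit has conditional mean $q\le1/4$. So the policy's value is at most $b+\frac12\mathbb E\ell-\frac14\mathbb Ew$. Whether a bit is seen is independent of its value, so $\mathbb E\ell\le q\,\mathbb Es\le qf$.

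In any run, set a variable to false exactly when its slot $o_2$ was given to the clause's arm. Consider a clause violated by this assignment. If no regular selection saw its bit, charge the clause to that bit. Otherwise the clause received a slot $o_1$ or $o_3$ of a false variable. Then no regular selection saw that variable's bit for $p_1$ or $p_2$, respectively, and we charge the clause to this bit.

Distinct clauses are charged to distinct bits, and at least $\beta m$ clauses are violated. Each lucky or wasteful selection sees at most two bits. Hence $s\le f-\beta m+2w+2\ell$, and the value is at most
$$b+\frac q2\big(f-\beta m+2qf\big)+\Big(q-\frac14\Big)\mathbb Ew\ \le\ b+\frac{qf}2-\frac{q\beta m}4.$$
Since $H\le6m$, the two cases differ by at least $\beta^2H/288$. ∎
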